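\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\wtO}{\widetilde O}
\newcommand{\hit}{\mathfrak h}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rk}{\operatorname{rk}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Balanced Step Sizes Make Asynchronous Q-Learning\\ Nearly Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
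\maketitle

\begin{abstract}
We consider the standard Q-learning update along one trajectory of an
irreducible, possibly periodic, behavior chain. Let $H=(1-\gamma)^{-1}$, let
$\mumin$ be the smallest stationary state--action probability, and let $\hit$
be the largest mean hitting time. With a constant step size and a zero initial
table, $\wtO(H^4/(\mumin\varepsilon^2)+\hit)$ transitions are known to give
sup-norm accuracy $\varepsilon\le1$, and constant steps cannot lower the fourth
power. We remove a factor $H$ by changing only the step sizes. Under our rule
the last iterate needs
\[
 \wtO\left(\frac{H^3}{\mumin\varepsilon^2}+\hit\right)
\]
transitions, which is minimax optimal up to logarithms. The rule multiplies a
base step by a factor in $[1/2,3/2]$ that depends on the observed successor
state and offsets earlier sampling imbalance. It needs memory of the order of
the table, and no knowledge of the chain, the accuracy, or the budget. The
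guarantee holds for one uninterrupted run, from any initial table in the value
range, at all times simultaneously. A second version computes the steps from
the state--action path alone, without access to rewards or values, and has the
same rate when each pair has at most $\varepsilon^{-2}$ successors. The proof
combines a self-balancing walk with a Green-function ranking of the states. The
ranking shows that the nonlinear recursion forgets its initial table at an
additive hitting-time cost, uniformly over all step sequences in a band.
\end{abstract}

\section{Introduction}
\label{sec:intro}
After each observed transition, Q-learning moves one entry of a table toward a
sampled Bellman target. Once the data and the initial table are given, the only
remaining choice is the sequence of step sizes. This paper asks how much that
choice can achieve when the data form a single Markov trajectory.

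Write $H=(1-\gamma)^{-1}$, and let $\mumin$ and $\hit$ be the smallest
stationary probability and the largest mean hitting time of the behavior
state--action chain. Sharpening the transient in \citet{li2024q},
\citet[Theorem~3.1]{peng2026q} proves that a zero-initialized run with a
constant step has sup-norm error at most $\varepsilon\le1$ after
\begin{equation}\label{eq:old}
 \wtO\left(\frac{H^4}{\mumin\varepsilon^2}+\hit\right)
\end{equation}
transitions. The fourth power is necessary for constant steps \citep{li2024q},
even when the constant is selected from a pilot trajectory \citep{peng2026q}.
The information-theoretic exponent is three \citep{azar2013}. The usual way to
reach it is to add a control variate to the target
\citep{wainwright2019vr,li2022async}.

We show that the target can be left alone. With a suitable step-size rule, the
last iterate of the standard update is $\varepsilon$-accurate with high
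probability after
\begin{equation}\label{eq:new}
 \wtO\left(\frac{H^3}{\mumin\varepsilon^2}+\hit\right)
\end{equation}
transitions. The model and the range $0<\varepsilon\le1$ are those of
\eqref{eq:old}. In particular, we assume no action gap and no bound on the span
of the value function. Proposition~\ref{prop:lower} shows that no estimator
improves on \eqref{eq:new} by more than logarithmic factors.

Informally, the extra factor $H$ in \eqref{eq:old} arises as follows. A pair
that is visited $N$ times needs a step of order at least $H/N$, so its entry
averages only about $N/H$ recent samples. The maximum over actions turns the
fluctuations of these short averages into a bias. Our rule keeps a running
record of which successors have received too much weight. It shortens the step
when a new transition would increase this imbalance and lengthens the step
otherwise. Each short window then reproduces the transition statistics of a
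much longer one.

Theorem~\ref{thm:main} covers every bound $\kappa\in[0,1/2]$ on the relative
change of the step, and it has three consequences. First, a relative change of
order $\varepsilon$ already gives \eqref{eq:new}. Second, if each pair has at
most $\varepsilon^{-2}$ successors, then \eqref{eq:new} is attained by steps
that never see a reward or a table entry. Third, the case $\kappa=0$ gives
\eqref{eq:old} for an uninterrupted run with predictable vanishing steps and
nonzero initialization. These two extensions were left open by
\citet[Section~7]{peng2026q}.

\subsection{Related work}
\citet{tsitsiklis1994} proves convergence of asynchronous Q-learning, and
\citet{wainwright2019cone} develops finite-time bounds from monotone
comparisons. The bias caused by maximizing noisy estimates is studied by
\citet{hasselt2010}, drives the lower bound of \citet{li2024q}, and is described
asymptotically by \citet{wang2026}. \citet{wille2026} study schedules for
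freezing the target under Markov sampling.

Cubic rates are known for other estimators. Variance reduction attains them
with a generative model \citep{sidford2018,wainwright2019vr}. On one trajectory
it does so with a transient $Ht_{\rm mix}/\mumin$
\citep[Theorem~4]{li2022async}; \citet{chen2026} give an average-reward
analogue. Averaging the iterates gives a cubic leading term under a regularity
condition on greedy policies \citep{li2023avg}.

Our rule draws on several earlier ideas. Feedback against imbalance goes back
to the biased coin of \citet{efron1971}. The linear feedback used here is
modeled on the self-balancing walk of \citet{alweiss2021}, and \citet{lu2022}
use balancing to order the data in stochastic gradient descent. Adjusting
weights to match reference moments is calibration in the sense of
\citet{deville1992}, where its link to regression adjustment is shown.
\citet{pavse2020} reweight batch TD updates to correct the sampling error of
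the actions. The use of an earlier iterate as a reference comes from variance
reduction.

\subsection{Relation to the constant-step analysis}
We follow \citet{peng2026q} in enclosing the iterates between two perturbed
Bellman fixed points, and we use the variance certificate of that paper to
bound their distance from $Q^*$. Our return-time estimates also follow its
occupancy argument. Two parts of the proof are new.

The first is the noise estimate. Our step depends on the transition that it
multiplies, so the weighted noise is not a martingale. We control it through a
reversed-martingale decomposition, a device used in other settings by
\citet{tarres2014} and \citet{peng2026td}, together with a ridge projection.

The second is the initialization estimate. Starting from zero,
\citet{peng2026q} only has to remove an underestimate. This is a linear problem
under one fixed policy, and it is solved there with a reverse-time particle. An
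uninterrupted run must also remove overestimates, which propagate through the
maximum, and our steps depend on the path. Proposition~\ref{prop:forget}
handles both. Our bounds contain more logarithmic factors than \eqref{eq:old}.

\begin{table}[t]
\centering\small
\caption{Sufficient transition counts for $0<\varepsilon\le1$, without
logarithms. Here $\Gamma$ is the largest number of successors of a pair. For
aperiodic chains, $\hit=\wtO(t_{\rm mix}/\mumin)$.}
\begin{tabular}{@{}lll@{}}
\toprule
Method & Target & Transition count\\
\midrule
Constant step, \citet{li2024q} & standard &
 $H^4/(\mumin\varepsilon^2)+Ht_{\rm mix}/\mumin$\\[2pt]
Constant step, \citet{peng2026q} & standard &
 $H^4/(\mumin\varepsilon^2)+\hit$\\[2pt]
Variance reduction, \citet{li2022async} & modified &
 $H^3/(\mumin\varepsilon^2)+Ht_{\rm mix}/\mumin$\\[2pt]
Value-balanced steps, this paper & standard &
 $H^3/(\mumin\varepsilon^2)+\hit$\\[2pt]
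Count-balanced steps, this paper & standard &
 $\min\{H,1+\varepsilon\sqrt\Gamma\}\,H^3/(\mumin\varepsilon^2)+\hit$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
The model is in Section~\ref{sec:setup}, and the rule and its guarantee are in
Section~\ref{sec:results}. Sections~\ref{sec:balance}--\ref{sec:forget} prove
the balancing, comparison, and forgetting estimates. Section~\ref{sec:lower}
proves the lower bound, and Section~\ref{sec:discussion} lists open questions.
The appendices contain the return-time estimates and the proof of the main
theorem.

\section{Problem Formulation}
\label{sec:setup}
We use the model of \citet{peng2026q}. The state space $\mathcal S$ is finite,
and $\mathcal X$ is the set of the $d<\infty$ admissible state--action pairs.
Let $\mathcal F_t$ be the history up to and including $X_t=(S_t,A_t)$. Given
$\mathcal F_t$ and $X_t=x$, the \emph{mark} $(R_t,S_{t+1})$ has a fixed law
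$\mathcal K_x$ on $[0,1]\times\mathcal S$, with mean reward $r(x)$ and state
marginal $P(\cdot\mid x)$. Its two components need not be independent. Put
$\Gamma=\max_x|\{v:P(v\mid x)>0\}|$.

The law of $X_0$ is arbitrary, and later actions follow a fixed policy $b$. We
assume that $(X_t)$ is irreducible, with stationary law $\mu$ and
$\mumin=\min_x\mu(x)$. The state chain has transition matrix $\bar P$ and
stationary law $\nu$, so $\mu(s,a)=\nu(s)b(a\mid s)$. Define
\[
 \hit=\max_{x,y\in\mathcal X}\E_x\inf\{t\ge1:X_t=y\}.
\]
Kac's formula gives $\hit\ge1/\mumin$. The parameter $\hit_\star$ of
\citet{peng2026q} is the largest mean hitting time of the reversed chain, and
$\hit\le1+2\hit_\star$ by the proof of Lemma~A.1 there. Our upper bounds
therefore also hold with $\hit_\star$ in place of $\hit$.

For a table $q$, let $V_q(s)=\max_aq(s,a)$ and $\mathcal Tq=r+\gamma PV_q$,
where $0<\gamma<1$. The fixed point of $\mathcal T$ is $Q^*\in[0,H]^d$, and
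$V^*=V_{Q^*}$. Starting from any $Q_0\in[0,H]^d$, Q-learning sets
\begin{equation}\label{eq:update}
 Q_{t+1}(X_t)=(1-\eta_t)Q_t(X_t)+\eta_t\bigl(R_t+\gamma V_{Q_t}(S_{t+1})\bigr)
\end{equation}
and keeps the other entries. Steps in $[0,1]$ keep the table in $[0,H]^d$.

We repeatedly use the following consequence of the strong Markov property. For
fixed $x$ and $t$, the marks of the successive visits to $x$ from time $t$
onward are i.i.d.\ with law $\mathcal K_x$ and independent of $\mathcal F_t$.

\paragraph{Conventions.}
The letters $c,C$ denote positive numerical constants, and $\|\cdot\|$ is the
Euclidean norm. In the proofs, $L\ge5$ is a number such that $d$, $H$, and all
sample sizes are at most $e^L$. An assertion holds \emph{whp} if, for every
numerical $p$, its constants can be chosen so that it fails with probability at
most $e^{-pL}$. An intersection of $e^{O(L)}$ such assertions again holds whp.

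Freedman's inequality \citep{freedman1975} is used in the following form. A sum
of martingale differences bounded by $a$ is whp at most $C(\sqrt{vL}+aL)$ in
absolute value on the event that its predictable variance is at most a given
number $v$. For independent terms this is Bernstein's inequality. For
nonnegative i.i.d.\ $W_i$, the Chernoff bound with $e^{-y}\le1-y+y^2/2$ gives
\begin{equation}\label{eq:lower-tail}
 \PP\Bigl(\sum_{i\le n}W_i\le\tfrac n2\E W_1\Bigr)
 \le\exp\Bigl(-\frac{n(\E W_1)^2}{8\E W_1^2}\Bigr).
\end{equation}

\section{Main Results}
\label{sec:results}
\subsection{A balanced step size}
Fix $\delta\in(0,1)$, $\kappa\in[0,1/2]$, and a sufficiently large numerical
constant $A\ge480$. Epoch $k$ is the time interval $[t_k,t_{k+1})$, where
$t_0=0$ and
\[
 L(t)=5+\log\frac{dH(t+1)}{\delta},\qquad L_k=L(t_k),\qquad
 n_k=t_{k+1}-t_k=\Bigl\lfloor\frac{t_k}{20L_k}\Bigr\rfloor+1 .
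\]
Epoch $0$ is a single update with step $1/2$. In epoch $k\ge1$ the rule
balances a feature $\phi_k$ of the successor state. We consider two choices,
each with a parameter $D$ that appears only in the guarantee:
\begin{align*}
 \text{value features:}&\quad
  \phi_k(v)=2^{-1/2}\bigl(1,\,V_{Q_{t_{k-1}}}(v)/H\bigr)\in\mathbb R^2,& D&=1;\\
 \text{count features:}&\quad
  \phi_k(v)=e_v\in\mathbb R^{\mathcal S}\quad\text{(the $v$th unit vector)},& D&=\Gamma.
\end{align*}
Let $N_k(x)$ count the visits to $x$ in epoch $k-1$. Let $\widehat\phi_k(x)$ be
the average of $\phi_k(S_{t+1})$ over those visits, or zero if there are none.
Set
\[
 M_k=\max\{1,\min_xN_k(x)\},\qquad
 \alpha_k=\min\Bigl\{\frac12,\frac{AHL_k^2}{M_k}\Bigr\},\qquad
 \lambda_k=\frac{\kappa^2}{AL_k}.
\]
Each pair has an imbalance vector $B(x)$, which is set to zero when an epoch
begins. Write $[z]_\kappa$ for the projection of $z$ onto $[-\kappa,\kappa]$. At
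time $t$ in epoch $k$, the rule computes
\begin{equation}\label{eq:rule}
 \begin{gathered}
 w_t=1-\bigl[\lambda_k\ip{B(X_t)}{\phi_k(S_{t+1})}\bigr]_\kappa,
 \qquad \eta_t=\alpha_kw_t,\\
 B(X_t)\leftarrow B(X_t)+w_t\phi_k(S_{t+1})-\widehat\phi_k(X_t).
 \end{gathered}
\end{equation}
Thus $|\eta_t/\alpha_k-1|\le\kappa$ and $0<\eta_t\le3/4$. The table is never
reset or averaged. Since $\phi_k$ is known at time $t_{k-1}$, the vector
$\widehat\phi_k(x)$ is a running average and no transition has to be stored.
With value features the total memory is $O(d)$.

\begin{theorem}[Last iterate with balanced steps]\label{thm:main}
Run \eqref{eq:update} from any $Q_0\in[0,H]^d$ with the steps \eqref{eq:rule}
and either choice of features. Put
\begin{equation}\label{eq:psi}
 \Psi(\varepsilon)=\min\Bigl\{\frac{H^4}{\varepsilon^2},\
 \frac{H^3}{\varepsilon^2}+\frac{\sqrt D\,H^3}{\kappa\varepsilon}\Bigr\},
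\end{equation}
where the second entry is infinite if $\kappa=0$. There is a numerical constant
$C$ such that, with probability at least $1-\delta$,
\[
 \|Q_t-Q^*\|_\infty\le\varepsilon
\]
holds simultaneously for all $t$ and all $\varepsilon\in(0,1]$ that satisfy
\begin{equation}\label{eq:samples}
 t\ge C\Bigl(\frac{\Psi(\varepsilon)}{\mumin}L(t)^5+\hit\,L(t)^3\Bigr).
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\paragraph{Proof overview.}
Let $E_k=\|Q_{t_k}-Q^*\|_\infty$. Lemma~\ref{lem:balance} shows that the weights
nearly cancel the part of the noise that is linear in the features, and that
they preserve the usual bound on the remainder. For value features this
remainder has size $O(1+E_{k-1})$. In a long epoch, a run started at $Q^*$
therefore stays within $(E_{k-1}+\varepsilon)/4$ of $Q^*$.
Proposition~\ref{prop:forget} shrinks the distance between that run and the
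actual one by a factor of four. Hence
$E_{k+1}\le(E_k+E_{k-1}+\varepsilon)/4$, and logarithmically many epochs suffice.

\subsection{Three consequences}
The following statements are read off from \eqref{eq:psi} and
\eqref{eq:samples}.

\begin{corollary}[Minimax rate]\label{cor:minimax}
With value features and $\kappa=1/2$, the count \eqref{eq:new} suffices for
every $\varepsilon\in(0,1]$. For a given $\varepsilon$, it suffices for any
$\kappa\in[\varepsilon/2,1/2]$.
\end{corollary}

For aperiodic chains, $\hit=\wtO(t_{\rm mix}/\mumin)$
\citep[Section~3.2]{peng2026q}. The corollary therefore also saves a factor $H$
in the transient of the variance-reduced method of \citet{li2022async}.

With count features, the $v$th entry of $B(x)$ is the weight given to the
transition $x\to v$ in the current epoch, minus the amount predicted by its
frequency in the previous epoch. This takes $O(d\Gamma)$ memory.

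\begin{corollary}[Steps that ignore rewards]\label{cor:count}
With count features and $\kappa=1/2$, the step $\eta_t$ is a function of
$X_0,\dots,X_t,S_{t+1}$ alone, and a sufficient transition count is
\[
 \wtO\Bigl(\frac{H^3}{\mumin\varepsilon^2}
       \min\{H,\,1+\varepsilon\sqrt\Gamma\}+\hit\Bigr).
\]
\end{corollary}

These steps carry no information about the rewards, so the gain cannot come
from solving the problem separately and steering the table toward the answer.
The quartic lower bound of \citet[Section~6]{peng2026q} concerns mean-square
error on MDPs with at most twelve pairs. On that class,
Corollary~\ref{cor:count} with $\delta=\varepsilon^2/H^2$ gives mean-square
error at most $2\varepsilon^2$ at the rate \eqref{eq:new}.

\begin{corollary}[Predictable steps]\label{cor:predictable}
With $\kappa=0$, the step $\eta_t=\alpha_k$ depends only on the visit counts of
the previous epoch. The count \eqref{eq:old} then suffices for one
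uninterrupted run, from every $Q_0\in[0,H]^d$, uniformly in time.
\end{corollary}

\section{Balancing the Sampling Noise}
\label{sec:balance}
This section concerns the visits to one pair during one epoch. Let
$\omega_1,\omega_2,\dots$ be i.i.d., and let $\varphi_j=\varphi(\omega_j)$ take
at most $e^L$ values in the Euclidean unit ball. Put $\bar\varphi=\E\varphi_1$
and $\Sigma=\E\varphi_1\varphi_1^{\mathsf T}$, and fix an integer
$1\le m\le e^L$. Let $\widehat\varphi$ be independent of $(\omega_j)$. We assume
that for each fixed vector $\theta$, whp,
\begin{equation}\label{eq:pilot}
 |\ip{\theta}{\widehat\varphi-\bar\varphi}|
 \le C\Bigl(\sqrt{\theta^{\mathsf T}\Sigma\theta\,L/m}+\|\theta\|L/m\Bigr).
\end{equation}
With $\lambda=\kappa^2/(AL)$ and $B_0=0$, define
\[
 w_j=1-[\lambda\ip{B_{j-1}}{\varphi_j}]_\kappa,\qquad
 B_j=B_{j-1}+w_j\varphi_j-\widehat\varphi .
\]
A \emph{window} is a set $W=\{i+1,\dots,i+q\}\subseteq\{1,\dots,m\}$. For every
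window and every $\theta$,
\begin{equation}\label{eq:telescope}
 \sum_{j\in W}w_j\ip{\theta}{\varphi_j}
 =\ip{\theta}{B_{i+q}-B_i}+q\ip{\theta}{\widehat\varphi}.
\end{equation}

\begin{lemma}[Balancing]\label{lem:balance}
If $A$ is large enough, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa>0$, then for each fixed $\theta$, whp,
$\max_{i\le m}|\ip{\theta}{B_i}|\le C\|\theta\|\sqrt{L/\lambda}$.
\item Let $\xi$ be a fixed bounded function such that $\xi(\omega_1)$ has mean
zero and variance $\sigma^2$. Whp, every window satisfies
\[
 \Bigl|\sum_{j\in W}w_j\xi(\omega_j)\Bigr|
 \le C\bigl(\sigma\sqrt{|W|L}+\|\xi\|_\infty L\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\kappa=0$ all weights equal one, and (b) is Bernstein's inequality. Assume
$\kappa>0$, so that $0<\lambda\le1/L$.

(a) Consider first the recursion without the projection. It reads
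\[
 B_j=(I-\lambda\varphi_j\varphi_j^{\mathsf T})B_{j-1}+\varphi_j-\widehat\varphi .
\]
Fix $i\le m$ and a unit vector $\theta$. Define $\theta_i=\theta$ and
$\theta_{j-1}=(I-\lambda\varphi_j\varphi_j^{\mathsf T})\theta_j$. Then
\begin{equation}\label{eq:reverse}
 \ip{\theta}{B_i}=\sum_{j=1}^i\ip{\theta_j}{\varphi_j-\bar\varphi}
  -\ip{\Theta}{\widehat\varphi-\bar\varphi},
 \qquad \Theta=\sum_{j=1}^i\theta_j .
\end{equation}
Since $\lambda\|\varphi_j\|^2\le1$, we have
$\|\theta_{j-1}\|^2\le\|\theta_j\|^2-\lambda\ip{\theta_j}{\varphi_j}^2$. Hence
$\|\theta_j\|\le1$ and $\sum_j\ip{\theta_j}{\varphi_j}^2\le1/\lambda$ on every
sample path.

The vector $\theta_j$ depends only on $\varphi_{j+1},\dots,\varphi_i$. Reveal
the samples in the order $i,i-1,\dots,1$. Then
$Y_j=\ip{\theta_j}{\varphi_j}^2\in[0,1]$ has conditional mean
$\theta_j^{\mathsf T}\Sigma\theta_j$. Let $v$ be the sum of these means. The
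inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\E\exp(v/2-\sum_jY_j)\le1$. So,
whp,
\[
 v\le2/\lambda+CL\le C/\lambda .
\]
In the same order, the sum in \eqref{eq:reverse} is a martingale with increments
bounded by $2$ and predictable variance at most $v$. By Freedman's inequality it
is whp at most $C\sqrt{L/\lambda}$ in absolute value.

Next, $\|\Theta\|\le m$, and Cauchy--Schwarz gives
$\Theta^{\mathsf T}\Sigma\Theta\le mv$. Since $\Theta$ is independent of
$\widehat\varphi$, we may apply \eqref{eq:pilot} conditionally on $\Theta$. The
last term of \eqref{eq:reverse} is thus whp at most
$C(\sqrt{vL}+L)\le C\sqrt{L/\lambda}$. A union bound over $i$ proves (a) for the
unprojected recursion, with a constant that does not depend on $A$.

Apply this bound to every value $z$ of $\varphi$. If $A$ is large enough, then
whp
\begin{equation}\label{eq:noclip}
 \max_z\lambda|\ip{B_i}{z}|\le C\sqrt{\lambda L}=C\kappa/\sqrt A\le\kappa
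 \qquad(0\le i\le m).
\end{equation}
On this event the projection never acts, and the two recursions coincide. This
proves (a). From now on $A$ is fixed, and constants may depend on it.

(b) Fix $W=\{i+1,\dots,i+q\}$. Let $\beta$ minimize
\[
 \E\bigl(\xi(\omega_1)-\ip{\beta}{\varphi_1}\bigr)^2+\frac{\|\beta\|^2}{\lambda q},
\]
and put $\rho_j=\xi(\omega_j)-\ip{\beta}{\varphi_j}$. The first-order condition
is $\E\rho_1\varphi_1=\beta/(\lambda q)$. Comparison with $\beta=0$ gives
\[
 \E\rho_1^2\le\sigma^2,\qquad \|\beta\|\le\sigma\sqrt{\lambda q},\qquad
 \beta^{\mathsf T}\Sigma\beta\le4\sigma^2 .
\]
Use the filtration generated by $\widehat\varphi$ and the samples in forward
order. Let $I_j$ be the indicator of
$\{\max_z\lambda|\ip{B_{j-1}}{z}|\le\kappa\}$, which is predictable. When
$I_j=1$, the conditional mean of $w_j\rho_j$ is
\[
 m_j:=\E\rho_1-\lambda\ip{B_{j-1}}{\E\rho_1\varphi_1}
 =-\ip{\beta}{\bar\varphi}-\ip{\beta}{B_{j-1}}/q .
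\]
On the event \eqref{eq:noclip} all $I_j$ equal one, and \eqref{eq:telescope}
gives
\begin{align*}
 \sum_{j\in W}w_j\xi(\omega_j)
 &=\ip{\beta}{B_{i+q}-B_i}-\frac1q\sum_{j\in W}\ip{\beta}{B_{j-1}}\\
 &\qquad+q\ip{\beta}{\widehat\varphi-\bar\varphi}
  +\sum_{j\in W}I_j(w_j\rho_j-m_j).
\end{align*}
We bound the absolute values of the four terms whp. By (a), the first two are at
most $C\|\beta\|\sqrt{L/\lambda}\le C\sigma\sqrt{qL}$. By \eqref{eq:pilot} and
$q\le m$, the third is at most $C(\sigma\sqrt{qL}+\|\beta\|L)$. The fourth is a
martingale whose increments have conditional variance at most $9\sigma^2/4$ and
size at most $3(\|\xi\|_\infty+\|\beta\|)$. It is therefore at most
$C(\sigma\sqrt{qL}+\|\xi\|_\infty L+\|\beta\|L)$. Finally,
$\|\beta\|L\le\sigma\sqrt{qL}$ because $\lambda\le1/L$. Take a union bound over
the windows.
\end{proof}

The next lemma converts bounds on windows into bounds on the exponentially
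weighted sums that Q-learning forms.

\begin{lemma}[From windows to filtered sums]\label{lem:filter}
Let $0<\alpha\le1/2$, $w_j\in[1/2,3/2]$, and $\eta_j=\alpha w_j$. For real
numbers $\xi_j$, put
\begin{equation}\label{eq:filter}
 F_i=\sum_{j=1}^i\eta_j\xi_j\prod_{l=j+1}^i(1-\eta_l).
\end{equation}
Suppose that $a_0,a_1,a_2\ge0$ and that every window satisfies
$|\sum_{j\in W}w_j\xi_j|\le a_0+a_1\sqrt{|W|}+a_2|W|$. Then
$|F_i|\le\alpha a_0+\sqrt{2\alpha}\,a_1+2a_2$ for all $i\le m$.
\end{lemma}

\begin{proof}
The products $p_j=\prod_{l=j+1}^i(1-\eta_l)$ increase to $p_i=1$. Let $U$ be an
auxiliary random index in $\{1,\dots,i\}$ with $\PP(U\le j)=p_j$. Then
$F_i=\alpha\E\sum_{j=U}^iw_j\xi_j$. The window $\{U,\dots,i\}$ has mean length
$\sum_jp_j\le2/\alpha$, so Jensen's inequality gives the claim.
\end{proof}

\section{Bellman Envelopes for Arbitrary Steps}
\label{sec:envelopes}
Let $\sigma_*(x)$ be the standard deviation of $R+\gamma V^*(S')$ when
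$(R,S')\sim\mathcal K_x$. The following lemma is a variant of Lemmas~4.1 and~4.2
of \citet{peng2026q}, stated in terms of a radius rather than a step size.

\begin{lemma}[Envelopes of a prescribed radius]\label{lem:envelopes}
For $g>0$, let $\zeta=\frac{g}{2H}(1+\sigma_*/\sqrt H)$. The solutions of
$Q^\pm=\mathcal TQ^\pm\pm\zeta$ satisfy
$Q^*-g\le Q^-\le Q^*\le Q^+\le Q^*+g$.
\end{lemma}

\begin{proof}
For a deterministic policy $\pi$, write
$(P_\pi q)(x)=\sum_vP(v\mid x)q(v,\pi(v))$. The function $f(z)=2Hz-z^2$ is
increasing and concave on $[0,H]$, and $f(0)=0$. Hence
\[
 f(Q^*(x))-\sigma_*^2(x)=\E f(R+\gamma V^*(S'))
 \ge\gamma\E f(V^*(S'))\ge\gamma\bigl(P_\pi f(Q^*)\bigr)(x).
\]
The matrix $(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums $H$, so
$(I-\gamma P_\pi)^{-1}\sigma_*^2\le f(Q^*)\le H^2$. Cauchy--Schwarz then gives
$(I-\gamma P_\pi)^{-1}\sigma_*\le H^{3/2}$, and therefore
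$(I-\gamma P_\pi)^{-1}\zeta\le g$.

The tables $Q^\pm$ exist by contraction, and $Q^-\le Q^*\le Q^+$ by
monotonicity. The difference $\Delta=Q^+-Q^*$ satisfies
$\Delta\le\gamma P_\pi\Delta+\zeta$ for $\pi$ greedy with respect to $Q^+$. The
difference $\Delta=Q^*-Q^-$ satisfies the same inequality for $\pi$ greedy with
respect to $Q^*$. In both cases $\Delta\le g$.
\end{proof}

Define the centered targets
\begin{equation}\label{eq:xi}
 \xi_x^\pm(R,S')=R+\gamma V_{Q^\pm}(S')-(\mathcal TQ^\pm)(x).
\end{equation}
Consider a stretch of $n$ updates and number its times from zero. Let
$F_i^\pm(x)$ be the sum \eqref{eq:filter} formed from the steps and the values
of $\xi_x^\pm$ at the first $i$ visits to $x$. Let $u_t$ be the reward-free run
\begin{equation}\label{eq:u}
 u_0\equiv1,\qquad
 u_{t+1}(X_t)=(1-\eta_t)u_t(X_t)+\eta_t\gamma V_{u_t}(S_{t+1}),
\end{equation}
with the other entries unchanged. Note that $0\le u_t\le1$.

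\begin{lemma}[Pathwise comparison]\label{lem:compare}
Let the steps be any numbers in $[0,1]$. Suppose that
$|F_i^\pm(x)|\le\zeta(x)$ for every $x$ and every $i$ up to the number of visits
to $x$ in the stretch. Then
\[
 \|Q_t-Q^*\|_\infty\le g+\|Q_0-Q^*\|_\infty\|u_t\|_\infty\qquad(0\le t\le n).
\]
\end{lemma}

\begin{proof}
Let $\widetilde Q_t$ follow \eqref{eq:update} with the same steps and samples,
starting from $Q^*$. Since $|V_q-V_{q'}|\le V_{|q-q'|}$, induction gives
$|Q_t-\widetilde Q_t|\le\|Q_0-Q^*\|_\infty u_t$.

It remains to show that $Q^-\le\widetilde Q_t\le Q^+$. Suppose this holds before
time $t$. Let $x$ have been updated $i$ times, and let $p$ be the product of the
factors $1-\eta$ over these updates. Unrolling the entry and using
$Q^*=\mathcal TQ^*\le\mathcal TQ^+$ gives
\[
 \widetilde Q_t(x)\le pQ^*(x)+(1-p)(\mathcal TQ^+)(x)+F_i^+(x)
 \le(\mathcal TQ^+)(x)+\zeta(x)=Q^+(x).
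\]
The lower bound is symmetric.
\end{proof}

\section{Forgetting an Arbitrary Initialization}
\label{sec:forget}
The run \eqref{eq:u} needs about $H$ rounds of updates to contract. Waiting for
every pair in every round would cost $H\hit$ transitions. We avoid this by
sorting the states into logarithmically many ranks. Whatever the actions, the
value at a state $s$ is influenced mainly by states of lower rank and by states
that are visited regularly during excursions from $s$. The hitting time is then
paid once per rank, up to a logarithm.

\subsection{Green functions and a ranking of the states}
In this subsection, $\tau_s$ and $\tau_s^+$ are the first nonnegative and the
first positive hitting time of $s$ for the state chain $\bar P$.

\begin{lemma}[Ranking]\label{lem:rank}
Let $\ell\ge1/\mumin$. There are ranks
$\rk(s)\in\{0,\dots,\lceil\log_2\ell\rceil\}$ and functions
$f_s:\mathcal S\to[0,1]$ with $f_s(s)=1$ such that, for every $s$:
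\begin{enumerate}[label=(\alph*)]
\item every pair $x=(y,a)$ satisfies
$\sum_vP(v\mid x)\bigl(f_s(y)-f_s(v)\bigr)_+\le1/(\ell\mu(x))$;
\item if $y\ne s$, $\rk(y)\ge\rk(s)$, and $f_s(y)\ge1/2$, then
$\PP_y(\tau_s<\tau_y^+)\ge1/(4\ell\nu(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge0$, put $z_j=\exp(-2^{-j})$ and
$G_j(y,s)=\nu(s)^{-1}\sum_{t\ge0}z_j^t\bar P^t(y,s)$. Then
\begin{equation}\label{eq:green}
 \begin{gathered}
 G_j(y,s)=\E_y[z_j^{\tau_s}]\,G_j(s,s),\qquad
 G_j(s,s)=\frac1{\nu(s)\bigl(1-\E_sz_j^{\tau_s^+}\bigr)},\\
 G_j(y,s)\le G_j(y,y).
 \end{gathered}
\end{equation}
The two identities follow from the strong Markov property. The inequality is the
first identity applied to the reversed chain, whose Green function is the
transpose of $G_j$.

The sequence $G_j(s,s)$ increases with $j$, and
$G_0(s,s)\le2/\nu(s)\le2\ell$. Since $z_{j-1}=z_j^2$ and $1-w^2\le2(1-w)$, we
have $G_j(s,s)\le2G_{j-1}(s,s)$. Since $1-z_j^t\le2^{-j}t$, Kac's formula gives
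$G_j(s,s)\ge2^j$. Define
\[
 \rk(s)=\min\{j:G_j(s,s)\ge\ell\},\qquad f_s(y)=\E_y z_{\rk(s)}^{\tau_s}.
\]
Then $\rk(s)\le\lceil\log_2\ell\rceil$, and $G_j(y,y)\le2\ell$ whenever
$j\le\rk(y)$. Fix $s$ and drop the index $j=\rk(s)$.

(a) A path from $v$ may reach $s$ by way of $y$, so
$f_s(v)\ge\E_v[z^{\tau_y}]f_s(y)$. Also,
\[
 b(a\mid y)\sum_vP(v\mid x)(1-\E_vz^{\tau_y})
 \le\sum_v\bar P(y,v)(1-\E_vz^{\tau_y})
 \le1-\E_yz^{\tau_y^+}=\frac1{\nu(y)G(y,y)}.
\]
The sum in (a) is therefore at most $f_s(y)/(\mu(x)G(y,y))$. By
\eqref{eq:green}, $f_s(y)\le G(y,y)/G(s,s)\le G(y,y)/\ell$.

(b) Decompose according to the last visit to $y$ before $\tau_s$:
\[
 \tfrac12\le f_s(y)\le\sum_{t\ge0}z^t\bar P^t(y,y)\,\PP_y(\tau_s<\tau_y^+)
 \le2\ell\nu(y)\,\PP_y(\tau_s<\tau_y^+).\qedhere
\]
\end{proof}

\subsection{Forgetting uniformly over the steps}

\begin{proposition}[Uniform forgetting]\label{prop:forget}
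Suppose that $0<\alpha HL^2\le c$ and
\[
 \frac{60HL^2}{\alpha\mumin}+C\hit L^2\le n\le e^L .
\]
From any initial pair, whp, the run \eqref{eq:u} satisfies
$\|u_n\|_\infty\le1/4$ simultaneously for all sequences
$\eta_0,\dots,\eta_{n-1}\in[\alpha/2,3\alpha/2]$.
\end{proposition}

\begin{proof}
Put $\Lambda=4/(\alpha\mumin)$ and $\ell=\Lambda/(C_1L)$, where $C_1$ is a large
constant. For small $c$ we have $1/\mumin\le\ell\le n$. Apply
Lemma~\ref{lem:rank}, and set
\[
 J=\lceil\log_2\ell\rceil+1\le2L,\qquad K=\lceil2HL\rceil\le3HL,\qquad
 T_j=j\lfloor n/J\rfloor .
\]
For each state $s$, define
\[
 \mathcal B_s=\{y:\rk(y)\ge\rk(s),\ f_s(y)\ge1/2\},\qquad
 r_s=\lceil\nu(s)\Lambda\rceil .
\]
Let $\sigma_0$ be the first visit to $s$ strictly after $T_{\rk(s)}$, and let
$\sigma_{i+1}$ be the time of the $r_s$th return to $s$ after $\sigma_i$. We
first show that three events hold whp for all $s$. None of them involves the
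step sequence.

\emph{(i) The rounds end in time: $\sigma_K\le T_{\rk(s)+1}$.}
We have $r_s/\nu(s)\le5/(\alpha\mumin)$. By Lemma~\ref{lem:return}, whp,
$\sigma_K-T_{\rk(s)}\le30HL/(\alpha\mumin)+C'\hit L$. If the constant in the
hypothesis is large, this is at most $n/(2L)-1\le\lfloor n/J\rfloor$.

\emph{(ii) In each round $[\sigma_i,\sigma_{i+1})$ with $i<K$, every pair
$x=(y,a)$ with $y\in\mathcal B_s$ is visited at least $2/\alpha$ times.}
A round consists of $r_s$ i.i.d.\ excursions from $s$. Let $W$ count the visits
to $x$ in one excursion, so that $\E W=\mu(x)/\nu(s)$. Consider a visit to $x$,
and count this visit together with the later ones in the same excursion. If
$y=s$, the count is one. Otherwise Lemma~\ref{lem:rank}(b) bounds its
conditional mean by
\[
 1+\frac{b(a\mid y)}{\PP_y(\tau_s<\tau_y^+)}\le1+4\ell\mu(x)\le5\ell\mu(x).
\]
Since $W^2$ is at most twice the sum of these counts,
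$\E W^2\le10\ell\mu(x)\E W$. By \eqref{eq:lower-tail}, a round contains more than
$r_s\E W/2\ge2/\alpha$ visits, except with probability at most
$\exp(-\Lambda/(80\ell))=\exp(-C_1L/80)$.

\emph{(iii) The function $f_s$ decreases little along observed transitions.}
For $x=(y,a)$, let $\chi_l=(f_s(y)-f_s(S'))_+$, where $S'$ is the successor at
the $l$th visit to $x$. These variables are i.i.d.\ in $[0,1]$, and their mean
is at most $C_1\alpha L/4$ by Lemma~\ref{lem:rank}(a). The sum below thus has
mean and variance at most $C_1L/2$. By Bernstein's inequality, whp,
\begin{equation}\label{eq:leak}
 \sum_{l=1}^q(1-\alpha/2)^{q-l}\chi_l\le CL\qquad\text{for all $x$ and all $q\le n$.}
\end{equation}

Now fix a trajectory with these three properties and any admissible steps. We
prove by induction on $j=0,\dots,J$ that
\begin{equation}\label{eq:induction}
 V_{u_t}(y)\le\frac{j}{4J}\qquad\text{whenever $\rk(y)<j$ and $T_j\le t\le n$.}
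\end{equation}
The case $j=0$ is empty, and the case $j=J$ proves the proposition. Assume
\eqref{eq:induction} for some $j<J$, and fix $s$ of rank $j$. Put
\[
 \psi(y)=\frac j{4J}+2\bigl(1-f_s(y)\bigr),\qquad
 Z_i=\max_{\sigma_i\le t\le n}\ \max_y\bigl(V_{u_t}(y)-\psi(y)\bigr)_+ .
\]
A state $y\notin\mathcal B_s$ does not contribute to $Z_i$, because either
$\rk(y)<j$ or $\psi(y)>1$.

Let $x=(y,a)$ with $y\in\mathcal B_s$. If the $l$th visit to $x$ occurs at a time
$t\in[\sigma_i,n)$, its target satisfies
\[
 \gamma V_{u_t}(S_{t+1})\le\gamma Z_i+\psi(S_{t+1})\le\gamma Z_i+\psi(y)+2\chi_l .
\]
Unroll the entry $x$ from time $\sigma_i$ to a time $t\in[\sigma_{i+1},n]$. By
(ii), the weight $p$ left on $u_{\sigma_i}(x)$ is at most
$(1-\alpha/2)^{2/\alpha}\le1/2$. The $\chi_l$ are nonnegative and the steps lie
in $[\alpha/2,3\alpha/2]$, so their total contribution is at most $3\alpha$
times a sum of the form \eqref{eq:leak}. Hence
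\[
 u_t(x)-\psi(y)\le pZ_i+(1-p)\gamma Z_i+C\alpha L
 \le\Bigl(1-\frac1{2H}\Bigr)Z_i+C\alpha L .
\]
The right side therefore bounds $Z_{i+1}$. Since $Z_0\le1$ and $L\ge5$, for
small $c$ we obtain
\[
 Z_K\le e^{-L}+2C\alpha HL\le\frac1{8L}\le\frac1{4J}.
\]
Together with $\psi(s)=j/(4J)$ and (i), this proves \eqref{eq:induction} for
$j+1$.
\end{proof}

\section{A Lower Bound for All Estimators}
\label{sec:lower}
We include a short proof that \eqref{eq:new} is optimal up to logarithms. It is
a standard two-point argument of the kind used by \citet{azar2013}. A
corresponding bound for policy evaluation is due to \citet{peng2026td}.

\begin{proposition}[Minimax lower bound]\label{prop:lower}
Let $H\ge24$, $0<m\le1/4$, $h\ge6H+2/m$, and $0<\varepsilon\le1$. Suppose that an
estimator based on $T$ transitions has sup-norm error at most $\varepsilon$ with
probability at least $3/4$, from every initial state, on every model with
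$d=3$, $\mumin\ge m$, and $\hit\le h$. Then
$T\ge c\bigl(H^3/(m\varepsilon^2)+h\bigr)$.
\end{proposition}

\begin{proof}
Take two states. State $0$ has one action, with reward $r_0$, which moves to
state $1$ with probability $p$. State $1$ has actions $a$ and $a'$, with rewards
$1$ and $0$. They move to state $0$ with probabilities $q\in[p/2,p]$ and $p$,
respectively. Let $b(a\mid1)=2m$. Then $\nu(1)\in[1/2,2/3]$, so $\mumin\ge m$.
Either state is reached in mean time at most $1+2/p$. From state $1$, Wald's
identity bounds the mean further wait for a given action by $1/m$. Thus
$\hit\le3/p+1/m$.

If the optimal tables of two such models differ by more than $2\varepsilon$, the
two laws of the data must be at total variation distance at least $1/2$.

First let $p=1/H$ and $r_0=0$, and start at state $0$. The action $a$ is optimal,
and the Bellman equations give $V^*(1)=H/(1+\beta qH)$ with
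$\beta=\gamma/(1+\gamma)\in[1/3,1/2]$. Compare $q=p$ with $q=(1-\vartheta)p$,
where $\vartheta=12\varepsilon/H\le1/2$. The values differ by at least
$H\vartheta\beta/(1+\beta)^2\ge3H\vartheta/16>2\varepsilon$. Each use of $a$
adds at most $2\vartheta^2/H$ to the relative entropy, and $a$ is used at most
$2mT$ times in expectation. Pinsker's inequality gives
$4mT\vartheta^2/H\ge1/2$, that is, $T\ge H^3/(1152m\varepsilon^2)$.

Next let $p=q=6/h\le1/H$, and start at state $1$. We have $V^*(0)=H$ if $r_0=1$,
and $V^*(0)\le H/2$ if $r_0=0$. The two laws agree until state $0$ is reached,
which happens with probability at most $6T/h$. Hence $T\ge h/12$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The standard Q-learning update attains the minimax rate, up to logarithms, when
its steps are balanced against the observed transitions. The known quartic
lower bounds therefore do not extend to all online step-size rules, or even to
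all rules that ignore the rewards.

For $\kappa>0$ the step $\eta_t$ depends on $S_{t+1}$. This state is available
when the update is made, but the step is not predictable. For predictable steps
we obtain only the quartic rate of Corollary~\ref{cor:predictable}. We do not
know whether a rule that is both predictable and independent of the rewards can
do better. We also do not know whether the factor $\sqrt\Gamma$ in
Corollary~\ref{cor:count} is necessary. The powers of $L$ have not been
optimized, and the range $1<\varepsilon\le H$ is not treated.

\appendix

\section{Return Times and Occupancy}
\label{app:return}
The next lemma uses the same moment argument as
\citet[Appendix~A]{peng2026q}.

\begin{lemma}\label{lem:return}
Fix a pair or a state with stationary probability $\pi_0$. From any time and
history, let $\tau_0\ge1$ be the wait for the next visit to it, and let
$\tau_1,\tau_2,\dots$ be the subsequent return times. For integers $q\ge0$ and
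all $z>0$,
\begin{equation}\label{eq:renewal}
 \PP\bigl(\tau_0+\dots+\tau_q\ge2q/\pi_0+2\hit z\bigr)\le2e^{-z}.
\end{equation}
If $n\ge C\hit L$, then whp each pair $x$ is visited between $n\mu(x)/4$ and
$4n\mu(x)$ times in a given stretch of $n$ steps.
\end{lemma}

\begin{proof}
Let $\tau$ be one of these waits. On $\{\tau>t\}$, the conditional mean of
$\tau-t$ is at most $\hit$. We have
$\tau^j\le j\sum_{0\le t<\tau}(\tau-t)^{j-1}$. Induction on $j$, uniformly over
the starting history, gives $\E\tau^j\le j!\,\hit^{j-1}\E\tau$. Summing the
exponential series yields $\E e^{\tau/(2\hit)}\le1+\E\tau/\hit$. The waits are
independent, $\E\tau_0\le\hit$, and the returns are i.i.d.\ with mean
$1/\pi_0$. Markov's inequality now gives \eqref{eq:renewal}.

For the lower count, take $q=\lfloor n\mu(x)/4\rfloor$ and $z=n/(4\hit)$. For the
upper count, note that $n\mu(x)\ge1$, so
$q=\lfloor4n\mu(x)\rfloor\ge3n\mu(x)$. If there are more than $4n\mu(x)$ visits,
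the $q$ returns after the first visit take total time less than
$n\le q/(2\mu(x))$. Since $\E\tau_1^2\le2\hit/\mu(x)$, the bound
\eqref{eq:lower-tail} shows that this has probability at most
$\exp(-3n/(16\hit))$.
\end{proof}

\section{Proof of the Main Theorem}
\label{app:main}
Recall that $E_k=\|Q_{t_k}-Q^*\|_\infty\le H$. The function $t/L(t)$ is
increasing, and $t_k=t_{k-1}+n_{k-1}$. It follows that
$n_{k-1}\le n_k\le3n_{k-1}$. Also $4n_k\le e^{L_k}$.

\begin{proposition}[One epoch]\label{prop:epoch}
There is a numerical constant $C_0$ with the following property. Let $k\ge1$ and
$0<\varepsilon\le1$ satisfy
\begin{equation}\label{eq:long}
 n_k\ge C_0\bigl(\Psi(\varepsilon)L_k^4/\mumin+\hit L_k^2\bigr).
\end{equation}
Then, with probability at least $1-e^{-3L_k}$,
\begin{equation}\label{eq:epoch}
 E_{k+1}\le\frac{E_k+E_{k-1}+\varepsilon}{4},\qquad
 \max_{t_k\le t\le t_{k+1}}\|Q_t-Q^*\|_\infty\le E_k+\frac{E_{k-1}+\varepsilon}{4}.
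\end{equation}
\end{proposition}

\begin{proof}
Write $n,L,\alpha$ for $n_k,L_k,\alpha_k$, and condition on
$\mathcal F_{t_{k-1}}$. This fixes the features $\phi_k$, the radius
$g=(E_{k-1}+\varepsilon)/4\le H/2$, and the envelopes of
Lemma~\ref{lem:envelopes}. The constants $C$ below do not depend on $C_0$.

\emph{Step 1: the base step.}
Put $m_x=\lfloor4n\mu(x)\rfloor$. By Lemma~\ref{lem:return}, whp every $x$
satisfies $n\mu(x)/12\le N_k(x)\le m_x$ and has at most $m_x$ visits in epoch
$k$. On this event $n\mumin/12\le M_k\le4n\mumin$. For large $C_0$ the cap in
$\alpha$ is inactive, and
\begin{equation}\label{eq:alpha}
 \alpha L^2\le\frac{c_0H}{\Psi(\varepsilon)}\le\frac{c_0\varepsilon^2}{H^2},
 \qquad \frac L{m_x}\le\frac\alpha H,
 \qquad \frac{60HL^2}{\alpha\mumin}\le\frac{240n}{A}\le\frac n2,
\end{equation}
where $c_0=12A/C_0\le1$. The base step is $\mathcal F_{t_k}$-measurable. Whenever
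it satisfies \eqref{eq:alpha}, Proposition~\ref{prop:forget} applies
conditionally on $\mathcal F_{t_k}$, provided $C_0$ is large. So whp the
reward-free run started at $t_k$ ends the epoch with $\|u_n\|_\infty\le1/4$. By
Lemma~\ref{lem:compare}, it remains to show that whp
\begin{equation}\label{eq:goal}
 |F_i^\pm(x)|\le\zeta(x)=\frac g{2H}\Bigl(1+\frac{\sigma_*(x)}{\sqrt H}\Bigr)
 \qquad\text{for all $x$ and all $i\le m_x$.}
\end{equation}

\emph{Step 2: reduction to Section~\ref{sec:balance}.}
Fix $x$ and a sign. Let $\omega_j$ be the marks of the visits to $x$ from time
$t_k$ onward. Take $\varphi(R,S')=\phi_k(S')$,
$\widehat\varphi=\widehat\phi_k(x)$, and $m=m_x$. The marks are independent of
$\mathcal F_{t_k}$, and hence of $\widehat\varphi$. To verify \eqref{eq:pilot},
apply Bernstein's inequality to the first $N$ marks from time $t_{k-1}$ onward,
take a union bound over $N\le n$, and use $N_k(x)\ge m/48$. The weights of
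Section~\ref{sec:balance} agree with those of \eqref{eq:rule} during the epoch.
We use them to define $F_i^\pm(x)$ for all $i\le m$.

Write $\xi=\xi_x^\pm$, $V=V_{Q^\pm}$, and $\sigma_*=\sigma_*(x)$. Since
$\|V-V^*\|_\infty\le g\le H/2$, the function $\xi$ has standard deviation at most
$\sigma_*+g$ and satisfies $\|\xi\|_\infty\le2H$.

\emph{Step 3: the first entry of \eqref{eq:psi} is the minimum.}
In this case $\alpha L\le c_0\varepsilon^2/H^3$. Lemmas~\ref{lem:balance}(b)
and~\ref{lem:filter} give, whp,
\begin{equation}\label{eq:common}
 |F_i^\pm(x)|\le C\bigl((\sigma_*+g)\sqrt{\alpha L}+\alpha HL\bigr)
 \le C\sqrt{c_0}\Bigl(\frac{(1+g)\varepsilon}{H}
        +\frac{\sigma_*\varepsilon}{H^{3/2}}\Bigr).
\end{equation}

\emph{Step 4: the second entry of \eqref{eq:psi} is the minimum.}
In this case $\kappa>0$ and
\begin{equation}\label{eq:alpha2}
 \alpha L\le c_0H^{-2}\min\{\varepsilon^2,\kappa\varepsilon/\sqrt D\}.
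\end{equation}
We decompose $\xi=\ip{\theta}{\varphi}+\rho$ on the support of $\mathcal K_x$,
with both terms centered and
\[
 \|\theta\|\le2H\sqrt D,\qquad |\rho|\le1+10g .
\]
For count features, set $\theta_v=\gamma(V(v)-(PV)(x))$ when $P(v\mid x)>0$, and
$\theta_v=0$ otherwise. Then $\rho=R-r(x)$. For value features, let
$U=V_{Q_{t_{k-1}}}$ and $\theta=\sqrt2\gamma\,(-(PU)(x),H)$. Then $\rho$ is the
centered version of $R+\gamma(V-U)(S')$, and
$\|V-U\|_\infty\le g+E_{k-1}\le5g$. In both cases the stated bounds follow.
Moreover, $\ip{\theta}{\bar\varphi}=0$ and
$\sqrt{\theta^{\mathsf T}\Sigma\theta}\le\sigma_*+1+11g$.

For the linear term we use \eqref{eq:telescope}, \eqref{eq:pilot}, and
Lemma~\ref{lem:balance}(a), noting that $\sqrt{L/\lambda}=\sqrt A\,L/\kappa$. For
$\rho$ we use Lemma~\ref{lem:balance}(b). Since $|W|\le m$ and $g\le H$, whp
every window satisfies
\[
 \Bigl|\sum_{j\in W}w_j\xi(\omega_j)\Bigr|
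 \le C\Bigl(\frac{HL\sqrt D}{\kappa}+(1+g)\sqrt{|W|L}
       +|W|\,\sigma_*\sqrt{L/m}\Bigr).
\]
Lemma~\ref{lem:filter} and $L/m\le\alpha/H$ give
\[
 |F_i^\pm(x)|\le C\Bigl(\frac{\alpha HL\sqrt D}{\kappa}+(1+g)\sqrt{\alpha L}
       +\sigma_*\sqrt{\alpha/H}\Bigr).
\]
By \eqref{eq:alpha2}, this is again bounded by the last expression in
\eqref{eq:common}.

Since $\varepsilon\le\min\{1,4g\}$, that expression is at most
$C\sqrt{c_0}\,\zeta(x)$. A large $C_0$ and a union bound over pairs and signs
prove \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:epoch} to every $k\ge1$ and every
$\varepsilon\in\{1,1/2,1/4,\dots\}$ that satisfy \eqref{eq:long}. Since
$\Psi(\varepsilon)\ge\varepsilon^{-2}$, epoch $k$ has at most $n_k\le t_k+1$ such
accuracies. The total failure probability is at most
$\sum_k(t_k+1)e^{-3L_k}\le\delta$. We work on the event that none of these
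applications fails.

Let $(t,\varepsilon)$ satisfy \eqref{eq:samples}. Rounding $\varepsilon$ down to
a power of two increases $\Psi$ by a factor of at most four, so we may assume
that it is a power of two. Write $L=L(t)$, let $k$ be the epoch containing $t$,
and put $k_0=k-\lceil3L\rceil-1$.

Since $t\ge20L$, the epochs up to $k$ have length at most $t/(10L)$. There are at
most $5L$ epochs from $k_0$ to $k$, so $k_0\ge1$ and $t_{k_0}\ge t/2$. Each of
these epochs $i$ has $n_i\ge t/(40L)$ and $L_i\le L$. For large $C$, condition
\eqref{eq:samples} therefore gives \eqref{eq:long} in all of them.

The first inequality of \eqref{eq:epoch} now yields
\[
 E_i\le\frac\varepsilon2+H\Bigl(\frac23\Bigr)^{i-k_0}\qquad(k_0-1\le i\le k).
\]
Indeed, the first two cases follow from $E_i\le H$, and the inductive step uses
$\frac14(1+\frac32)\le\frac23$. Because $t\ge1/\varepsilon$, we have
$H(2/3)^{3L}\le He^{-L}\le e^{-5}/t\le\varepsilon/100$. Thus $E_{k-1}$ and $E_k$
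are at most $0.51\varepsilon$. The second inequality of \eqref{eq:epoch} gives
\[
 \|Q_t-Q^*\|_\infty\le0.51\varepsilon+\frac{1.51\varepsilon}{4}\le\varepsilon .
 \qedhere
\]
\end{proof}

\end{document}
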